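# A Nearly Tight Limit on Spreading Metrics for Embedding Planar Graphs in Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rao and Richa showed that, on planar graphs, the spreading metric estimate for minimum linear arrangement is within an $O(\log\log n)$ factor of the optimum. They were unable to extend their methods to embeddings in $d$-dimensional meshes. We show that their planar bound has no such extension. For every fixed $d\ge 2$, we construct edge-weighted series-parallel graphs of bounded degree on which every embedding in the $d$-dimensional mesh costs $\Omega(\sqrt{\log n})$ times the estimate.

The exponent $1/2$ is best possible. For every fixed $d\ge2$, and for weighted graphs that exclude a fixed minor, we round a spreading metric to an embedding in the unbounded mesh $\mathbb Z^d$ at a loss of $O(\sqrt{\log n}\,(\log\log n)^3)$. This gives a randomized approximation algorithm with the same ratio. The best previous ratio that we know of is $O(\log n)$, even for planar graphs and $d=2$.

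## 1 Introduction

We study how well spreading metrics estimate the cost of embedding a graph in a mesh. Informally, the nodes of an edge-weighted graph must be placed at distinct points of $\mathbb Z^d$ so that the weighted sum of the edge lengths is minimum. The case $d=1$ is minimum linear arrangement, and the case $d=2$ is the basic model of circuit placement.

For $d=1$, Rao and Richa [18] proved that the optimum is at most $O(\log n)$ times the spreading metric estimate. They improved the factor to $O(\log\log n)$ for graphs that exclude a fixed minor. They name $d$-dimensional embedding as a problem that their recursion does not reach, and they ask whether their techniques depend on the structure of orderings.

We show that the planar improvement does. For every fixed $d\ge2$, the ratio between the optimum and the estimate is $\Omega(\sqrt{\log n})$ on a family of weighted series-parallel graphs of maximum degree $2^d+1$ (Theorem 4.3). The bound persists if the metric is required to be an $\ell_1$ metric. It therefore also applies to the semidefinite relaxation with triangle inequalities.

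We then show that no family excluding a fixed minor does much worse. For such graphs, a randomized polynomial time algorithm finds an embedding in $\mathbb Z^d$ whose cost is $O(\sqrt{\log n}\,(\log\log n)^3)$ times the estimate (Theorem 5.6). Thus the worst ratio on planar graphs is $(\log n)^{1/2+o(1)}$ in every fixed dimension $d\ge 2$.

### 1.1 Previous Work

Hansen [10] gave an $O(\log^2 n)$ approximation algorithm for mesh embeddings. Even, Naor, Rao, and Schieber [5] introduced the spreading metric that we use. Charikar, Makarychev, and Makarychev [3] announced an $O(\sqrt{\log n})$ ratio, but Rotter and Vygen [19] showed that the reduction to an ordering problem on which it rests can lose a logarithmic factor. They concluded that the best known ratio is $O(\log n)$, which follows from the tree embeddings of Fakcharoenphol, Rao, and Talwar [6].

Gupta and Sidiropoulos [9] proved large integrality gaps for a variant in which some nodes have prescribed positions. For the problem without prescribed positions on planar graphs, we know of no earlier superconstant gap and no earlier $o(\log n)$ ratio for $d\geq 2$. For $d=1$ and general graphs, Janfaza and Qaempanah [11] recently obtained an $O(\sqrt{\log n})$ ratio by an argument specific to orderings.

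Our lower bound adapts the convexity argument for recursive series-parallel graphs due to Laakso [13] and Newman and Rabinovich [16], in the martingale form associated with Markov convexity [14]. Those results concern maps that contract no distance by much. A mesh embedding need only keep nodes one unit apart, so a different graph is needed.

Our algorithm draws on three earlier ideas. Rao [17] embedded planar metrics in Euclidean space with distortion $O(\sqrt{\log n})$ by combining random partitions at all scales, and Feige [7] used random projections of such embeddings to lay out graphs. Bansal [1] and Lovett and Meka [15] used Gaussian walks that respect linear constraints to minimize discrepancy. The view of a point as a shrinking Gaussian density that forms a martingale comes from Eldan's stochastic localization [4].

### 1.2 Forced detours and constrained walks

In our examples, the terminals of a subgraph of length $r$ are joined by $\Omega(r^d)$ shortest paths with distinct midpoints. The mesh has no room for these midpoints near a single location, so most of the paths make a detour of size $\Omega(r)$. If the average stretch is $D$, such a detour increases a suitable convex measure of stretch by $\Omega(1/D)$. The paths are built from smaller subgraphs of the same kind, so this happens at $\Omega(\log n)$ scales. Hence $D=\Omega(\log n/D)$.

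For the upper bound, we start all nodes at the origin and let them perform correlated Gaussian walks with shrinking steps. Nearby nodes take similar steps. The contributions of different scales to the length of an edge are orthogonal, which accounts for the factor $\sqrt{\log n}$.

The difficulty is that an unconstrained walk lets the nodes pile up. We prevent this by linear constraints on the steps. Each node has a *price*, which measures how much spreading metric volume lies near it. At each location we stop the density of the cheap nodes from fluctuating, and we leave the expensive nodes free as long as their density is below 1. The crux is that the constraints can be paid for out of the volume, and that the free nodes cause little accumulation.

### 1.3 Overview

Sections 2 and 3 define the problem and the spreading metric. Section 4 presents the lower bound. Section 5 presents the algorithm for graphs with an excluded minor.

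## 2 The Problem

Fix $d\ge2$. Let $G(V,E)$ be a graph with $n$ nodes and nonnegative edge weights $w(e)$. A *mesh embedding* of $G$ is a one-to-one map $\sigma:V\to\mathbb Z^d$. Its *cost* is
$$\sum_{xy\in E}w(xy)\,\|\sigma(x)-\sigma(y)\|_1 .$$
We seek an embedding of minimum cost. The lower bound holds a fortiori if $\sigma$ is confined to a box. The upper bound is proved only for the unbounded mesh.

Constants may depend on $d$ and on the excluded minor. In particular, we may measure edges in the Euclidean norm, written $|\cdot|$. Logarithms are to base 2.

## 3 Spreading Metric

Given edge lengths $\ell$, let $\mathrm{dist}$ be the shortest path metric and let $B(v,r)$ be the closed ball of radius $r$ around $v$. A *spreading metric* is a feasible solution of the following program of [5]:
$$\min\sum_{e\in E}w(e)\ell(e)\tag{1}$$
$$\text{s.t.}\quad\sum_{u\in U}\mathrm{dist}(u,v)\ge\tfrac14(|U|-1)^{1+1/d}\quad\forall U\subseteq V,\ \forall v\in U,\tag{2}$$
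$$\ell(e)\ge0\quad\forall e\in E.\tag{3}$$
The objective is the *volume* of $\ell$. The optimum, which we call the *estimate*, can be computed in polynomial time and is at most the cost of every mesh embedding.

Up to a constant factor, (2) is a bound on the growth of balls. Suppose that all distances are at least 1 and that $|B(v,r)|\le Cr^d$ for all $r\geq1$. Then the $i$th nearest node to $v$ is at distance at least $(i/C)^{1/d}$, so $C^{1/d}\ell$ is feasible.

Conversely, suppose $\ell$ is feasible, and apply (2) with $U$ a ball around $v$. After $\ell$ is multiplied by 4, we get
$$|B(v,r)|\le1+r^d\qquad\text{for all }v\in V,\ r>0.\tag{4}$$
In particular, distinct nodes are then at distance at least 1.

## 4 The Lower Bound

Let $\Delta=2^d\ge4$. We define graphs $G_k$ with unit edge lengths and two terminals $s,t$ at distance $2^k$. We call $k$ the *index* of $G_k$ and $2^k$ its *length*. The graph $G_0$ is a single edge.

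For $k\ge1$, take a tree of depth $k$ in which the root has one child and every other internal node has $\Delta$ children. Call its edges *links*. There are $\Delta^{j-1}$ links of depth $j$. Give each of them the *span* $2^{k-1-j}$ if $j<k$, and the span 1 if $j=k$. The spans on a root-to-leaf path sum to $2^{k-1}$.

Take two copies of this tree, with roots $s$ and $t$, and identify corresponding leaves. The resulting $\Delta^{k-1}$ nodes are the *centers*. Finally, replace each link of depth $j$ by a chain of copies of $G_i$, where $i=\max(0,k-2j)$, whose total length equals the span. This is possible because $2^i$ divides the span. The graph $G_k$ is series-parallel, its terminals have degree 1, and all its degrees are at most $\Delta+1$.

To define the weights, choose a center uniformly at random and follow the links from $s$ through this center to $t$. Cross each copy of a smaller graph on the way by the same rule, recursively. Let $w(e)$ be the probability that this path uses $e$. Then $\sum_ew(e)=2^k$. Every weight is a power of two between $\Delta^{-k}$ and 1.

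**Lemma 4.1** *The graph $G_k$ has at most $2\Delta^k$ edges, and $|B(v,r)|=O(r^d)$ for all $v$ and all $r\ge1$.*

**Proof:** We bound the number of edges by induction on $k$. The case $k=0$ is clear. The links with $i=0$ contribute at most
$$2\sum_{j\le k}\Delta^{j-1}2^{k-j}\le4\Delta^{k-1}\le\Delta^k$$
edges. A link with $i=k-2j>0$ consists of $2^{j-1}$ copies of $G_i$. These links contribute at most
$$\sum_{j\ge1}2\Delta^{j-1}\cdot2^{j-1}\cdot2\Delta^{k-2j}=\frac2\Delta\,\Delta^k\sum_{j\ge1}(2/\Delta)^j\le\Delta^k .$$

Now fix $m\ge 0$. A *block* is a subgraph with at most $2\Delta^{m+2}$ edges that meets the rest of the graph only in two terminals, which are at distance at least $2^m$ within it. We claim that, for $k\ge m$, the edges of $G_k$ can be partitioned into blocks.

If $k\le m+1$, then $G_k$ is itself a block. Otherwise let $j_0=k-1-m\ge1$. A link of depth at most $j_0$ has span at least $2^m$. If it consists of copies of $G_i$ with $i\ge m$, we partition them by induction. If $i<m$, we group them into runs of $2^{m-i}$ copies, each run having at most $2\Delta^m$ edges. The deeper links form $\Delta^{j_0-1}$ isomorphic subgraphs, one between each tree node of depth $j_0$ and its mirror image. Each has length $2^{m+1}$ and at most $2\Delta^{k-j_0+1}=2\Delta^{m+2}$ edges. This proves the claim.

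Choose $m$ with $2^{m-1}\le r<2^m$. If $m>k$, the whole graph has $O(r^d)$ nodes. Otherwise, fix a block that contains $v$. A path of length at most $r$ cannot cross a block. So $B(v,r)$ lies in this block and the $O(1)$ blocks that share a terminal with it. ∎

**Lemma 4.2** *Every mesh embedding of $G_k$ has cost $\Omega(\sqrt k\,2^k)$.*

**Proof:** Fix an embedding $\sigma$, and write its Euclidean cost as $D2^k$. Since $\sigma$ is one-to-one, $D\ge1$. We may assume $k\ge2$.

We define a random nested sequence of subgraphs $H_0=G_k,H_1,\dots,H_k$. Each $H_q$ is a copy of some $G_{\kappa_q}$, with terminals $s_q,t_q$. If $\kappa_q=0$, let $H_{q+1}=H_q$. Otherwise choose a uniformly random center $z$ of $H_q$. The links through $z$ form a chain of smaller copies. Let $H_{q+1}$ be one of these copies, chosen with probability proportional to its length and oriented from $s_q$ to $t_q$. Put
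$$X_q=\frac{\sigma(t_q)-\sigma(s_q)}{2^{\kappa_q}} .$$

The displacements along a chain telescope, so $X_q$ is a martingale. The last graph $H_k$ is the edge $e$ with probability $w(e)/2^k$. Hence $\mathbb E|X_q|\le\mathbb E|X_k|=D$.

A step selects a link of depth $j<\kappa_q$ with probability $2^{-j}$, so the expected depth is at most 2. The index therefore drops by at most 4 per step in expectation. By two applications of Markov's inequality, for each $q\le(k-1)/16$ we have
$$\kappa_q\ge2\quad\text{and}\quad|X_q|\le4D\tag{5}$$
with probability at least $1/2$.

Condition on a history that satisfies (5), and write $\kappa=\kappa_q$. Given $z$, the graph $H_{q+1}$ is equally likely to lie before or after $z$. In these two cases the conditional mean of $X_{q+1}$ is $X_q+\delta$ and $X_q-\delta$, respectively, where
$$\delta=\frac{2\sigma(z)-\sigma(s_q)-\sigma(t_q)}{2^\kappa}.$$
The open cube of side $2^{\kappa-2}$ centered at $(\sigma(s_q)+\sigma(t_q))/2$ contains at most $\Delta^{\kappa-2}$ lattice points, while there are $\Delta^{\kappa-1}$ centers. Thus $|\delta|\ge1/4$ with probability at least $3/4$.

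Let $\Phi(y)=\sqrt{D^2+|y|^2}$. This function is convex, and its Hessian is at least $D^2/\Phi(y)^3$ times the identity. That quantity is $\Omega(1/D)$ for $|y|\le5D$. The difference
$$\tfrac12\Phi(X_q+\delta)+\tfrac12\Phi(X_q-\delta)-\Phi(X_q)$$
is nonnegative, and it does not decrease when $\delta$ is lengthened. It is therefore $\Omega(1/D)$ whenever $|\delta|\ge1/4$.

By Jensen's inequality, $\mathbb E\Phi(X_q)$ never decreases, and it increases by $\Omega(1/D)$ at each step $q\le(k-1)/16$. Since $\mathbb E\Phi(X_k)\le2D$, we obtain $2D=\Omega(k/D)$. ∎

**Theorem 4.3** *For every fixed $d\ge2$ and infinitely many $n$, there is an $n$-node series-parallel graph of maximum degree $2^d+1$, with polynomially bounded integer weights, on which every mesh embedding costs $\Omega(\sqrt{\log n})$ times the estimate.*

**Proof:** By Lemma 4.1, the graph $G_k$ has $n=\Theta(\Delta^k)$ nodes. By the same lemma and Section 3, its estimate is $O(2^k)$. Apply Lemma 4.2, and multiply the weights by $\Delta^k$. ∎

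Every series-parallel graph metric embeds in $\ell_1$ with constant distortion [8]. Hence $G_k$ also has an $\ell_1$ metric that satisfies (2) and has volume $O(2^k)$. Every $\ell_1$ metric is a squared Euclidean metric, so the theorem also holds for the relaxation of (1–3) over squared Euclidean metrics.

## 5 Graphs with Excluded Minors

Let $G$ exclude a fixed minor. We may assume that $G$ is connected, since components can be placed separately. Solve (1–3), multiply the lengths by 4, and shorten each edge to the distance between its endpoints. Then (4) holds and $\ell(e)\ge1$. Let $W$ be the resulting volume, which we may assume is positive.

Any ordering of the nodes along a line costs at most $nW$, so we may also assume that $n$ exceeds a large constant. We use the parameters
$$L=\lceil\log n\rceil,\quad\lambda=\lceil\log L\rceil,\quad J=\lceil\log(\lambda\sqrt L)\rceil,\quad\Lambda=4^\lambda,\quad A=\lambda^2 .$$
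Thus $J=O(\lambda)$ and $L^2\le\Lambda\le4L^2$. We work in the usual model of real arithmetic with Gaussian sampling.

We need two known results, both algorithmic.

* **Padded partitions [12, 17].** There is a constant $\beta>0$ such that, for every $r>0$, one can sample a partition of $V$ into sets of diameter at most $r$ in which each ball $B(x,\beta r)$ lies in a single part with probability at least $1/2$.

* **Hierarchical partitions [6].** One can find partitions $\mathcal P_{-1},\dots,\mathcal P_L$ of $V$, each refining the next, whose parts (*clusters*) have diameter at most $2^k$ in $\mathcal P_k$, such that $\sum_ew(e)\ell^*(e)=O(LW)$. Here $\ell^*(e)$ is the sum of $2^k$ over those $k$ for which $\mathcal P_k$ separates the endpoints of $e$.

The clusters of $\mathcal P_{-1}$ are singletons, so $\ell^*(e)\ge1/2$. We write $C_k(x)$ for the cluster of $\mathcal P_k$ that contains $x$.

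### 5.1 Charges and prices

Let $b(x)=\sum_{e\ni x}w(e)\ell^*(e)$. Define the *charge* of $x$ by
$$a(x)=\frac Wn+\sum_{e\ni x}w(e)\ell(e)+\frac1{L^2}\sum_{k=-1}^L\frac{b(C_k(x))}{|C_k(x)|}.\tag{6}$$
We extend $a$ and $b$ additively to sets. Since $b(V)=O(LW)$, we have $a(V)=\Theta(W)$. For $R\ge1$, the *price* of $x$ at scale $R$ is
$$\omega_R(x)=\max_{1\le r\le R}\frac{a(B(x,r))}{r^d}.$$
Prices lie between $a(x)$ and $a(V)$, and they can only fall as $R$ decreases.

Suppose that every node of a set $X$ has $\omega_R>p$, and let $X^+$ be the set of nodes within distance $R$ of $X$. Then
$$|X|=O(a(X^+)/p).\tag{7}$$
This is the usual covering argument. Take a ball $B(x,r_x)$ attaining the price of each $x\in X$, and greedily select disjoint balls in order of decreasing radius. The selected balls, with their radii doubled, cover $X$. By (4) they contain $O(\sum r_x^d)=O(a(X^+)/p)$ nodes.

### 5.2 One step of the walk

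For each $r>0$, we first construct unit vectors $\phi^r(x)$, $x\in V$. Sample $q=O(\log n)$ padded partitions, so that every node is padded in at least a quarter of them. For each part $C$ of each sample, introduce the coordinate $\min(\beta r,\mathrm{dist}(x,V\setminus C))$. The resulting map is $\sqrt{2q}$-Lipschitz, and its norm is everywhere at least $\beta r\sqrt q/2$. After normalizing, we get
$$|\phi^r(x)-\phi^r(y)|=O(\mathrm{dist}(x,y)/r).$$
The coordinate indexed by $C$ is supported on $C$, which has diameter at most $r$.

Fix $R\ge2^J$. A *constraint* on a vector $h\in\mathbb R^V$ is an equation $\langle c,h\rangle=0$. It may be given the *price* $p$ if $c$ is supported on nodes with $\omega_R\le p$.

Given a finite list of priced constraints, we construct a Gaussian vector $h$ as follows. Let $r_j=R/2^j$ and $\phi_j=\phi^{r_j}$ for $0\le j\le J$, and let $M_0(x)=1$. For $j<J$, let $\Pi_j$ be the orthogonal projection onto the subspace perpendicular to all the vectors $\sum_xc_xM_j(x)\phi_j(x)$, where $c$ ranges over the constraints. Let $\Pi_J=I$. With independent standard Gaussian vectors $\xi_j$, put
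$$h_j(x)=M_j(x)\langle\phi_j(x),\Pi_j\xi_j\rangle,\qquad M_{j+1}(x)=M_j(x)\,|(I-\Pi_j)\phi_j(x)| .$$
Finally, let $h'=\sum_{j<J}h_j$, $h''=h_J$, and $h=h'+h''$. Informally, each stage uses finer pieces to supply the variance that the constraints removed from the stage before.

**Lemma 5.1**

1. *Each $h(x)$ is a standard Gaussian, and $h'$ satisfies all the constraints.*
2. *For every $c\in\mathbb R^V$, $\ \mathbb E\langle c,h'\rangle^2=O(R^d|c|^2)$ and $\mathbb E\langle c,h''\rangle^2=O(4^{-J}R^d|c|^2)$.*
3. *For all $x,y$, $\ \mathbb E(h(x)-h(y))^2=O(4^J\mathrm{dist}(x,y)^2/R^2)$.*
4. *If the prices of the constraints sum to at most $K^da(V)/R^d$, with $K\ge1$, then*
$$\sum_{xy\in E}\frac{w(xy)}{\ell(xy)}\,\mathbb E(h(x)-h(y))^2=O(JK^2W/R^2).$$

**Proof:** The variance of $h_j(x)$ is $M_j(x)^2-M_{j+1}(x)^2$, and $M_{J+1}=0$. Each $h_j$ with $j<J$ satisfies the constraints by the choice of $\Pi_j$. This proves (1).

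We have $0\le M_j\le1$, and each coordinate of $\phi_j$ is supported on at most $2r_j^d$ nodes. Applying the Cauchy–Schwarz inequality in each coordinate gives
$$\mathbb E\langle c,h_j\rangle^2\le\Big|\sum_xc_xM_j(x)\phi_j(x)\Big|^2\le2r_j^d|c|^2 .$$
This proves (2), since $d\ge2$.

Let $v=M_j(x)\phi_j(x)-M_j(y)\phi_j(y)$. Then $\mathbb E(h_j(x)-h_j(y))^2=|\Pi_jv|^2$ and $|M_{j+1}(x)-M_{j+1}(y)|\le|(I-\Pi_j)v|$. Also
$$|v|^2=(M_j(x)-M_j(y))^2+M_j(x)M_j(y)|\phi_j(x)-\phi_j(y)|^2 .$$
Summing over $j$, the differences of the $M_j$ telescope, and we obtain
$$\mathbb E(h(x)-h(y))^2=O\Big(\frac{\mathrm{dist}(x,y)^2}{R^2}\Big)\sum_{j=0}^J4^jM_j(x)M_j(y).\tag{8}$$
This proves (3).

For (4), fix $j<J$. Apply Gram–Schmidt to the vectors defining $\Pi_j$, in order of increasing price. This gives an orthonormal basis $u_1,u_2,\dots$ of the range of $I-\Pi_j$. Let $p_i$ be the price of the constraint that produced $u_i$.

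If $u_i$ is nonzero in the coordinate $C$, then $C$ contains a node of price at most $p_i$. Hence $a(C)\le p_ir_j^d$. Since each $\phi_j(x)$ is a unit vector,
$$\sum_xa(x)\langle u_i,\phi_j(x)\rangle^2\le\sum_xa(x)\sum_{C\ni x}u_i(C)^2=\sum_Ca(C)u_i(C)^2\le p_ir_j^d .$$
Summing over $i$ gives $\sum_xa(x)M_{j+1}(x)^2\le(K/2^j)^da(V)$. The same sum is also at most $a(V)$, and $\min(1,y^d)\le y^2$ for $y\ge0$. Therefore
$$\sum_xa(x)M_j(x)^2\le4K^24^{-j}a(V)\qquad(0\le j\le J).$$
By (6), $\sum_{xy\in E}w(xy)\ell(xy)M_j(x)M_j(y)\le\sum_xa(x)M_j(x)^2$. Together with (8), this proves (4). ∎

### 5.3 The Algorithm

The algorithm runs a walk and then places the nodes. We describe the walk here and the placement in Section 5.5.

Let $N=n^4$, $T=(L-J)N$, and $R_t=2^{L-t/N}$ for $0\le t\le T$. Then $R_t^2-R_{t+1}^2=\eta R_t^2$, where $\eta=1-4^{-1/N}=\Theta(n^{-4})$. Note that $\eta T=O(L)$.

At time $t$, node $x$ has a position $f_t(x)\in\mathbb R^d$, with $f_0(x)=0$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and define
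$$\nu_x^t(z)=R_t^{-d}\gamma\Big(\frac{z-f_t(x)}{R_t}\Big),\qquad S_i^t=\{x:\omega_{R_t}(x)>2^i\},\qquad\rho_i^t(z)=\sum_{x\in S_i^t}\nu_x^t(z).$$
The nodes of $S_i^t\setminus S_{i+1}^t$ form *class* $i$ at time $t$. All nonempty classes have indices in a set $\mathcal I$ of $O(L)$ consecutive integers, with $\sum_{i\in\mathcal I}2^i=O(W)$.

At step $t$, tile $\mathbb R^d$ by the standard grid of half-open cubes of side $R_t$. For $i\in\mathcal I$, call a cube $Q$ *$i$-active* if
$$\sum_{x\in S_i^t}\sup_{z\in Q}\nu_x^t(z)\ge1 .$$
There are $O(n)$ such cubes for each $i$. For each $i$-active cube, with center $z_Q$, and each multi-index $\alpha$ with $1\le|\alpha|\le J+1$, impose the constraint
$$\sum_{x\text{ in class }i}\partial^\alpha\nu_x^t(z_Q)\,h(x)=0\tag{9}$$
at price $2^{i+1}$. Draw $d$ independent copies $h^1,\dots,h^d$ of the vector of Section 5.2, with $R=R_t$. Let $g_x=(h^1(x),\dots,h^d(x))$, and set
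$$f_{t+1}(x)=f_t(x)+\sqrt\eta\,R_t\,g_x .$$
The walk takes polynomial time. We write $f=f_T$ for the final positions.

Given the past, each $g_x$ is a standard Gaussian vector. Since variances add under convolution, $\nu_x^t(z)$ is a martingale for every $x$ and $z$. The sets $S_i^t$ are deterministic and shrink with $t$. Hence each $\rho_i^t(z)$ is a nonnegative supermartingale. It starts at a value at most 1 and never exceeds $n$.

### 5.4 Analysis of the walk

We first show that the constraints are affordable.

**Lemma 5.2** *If $f_t$ is $\Lambda$-Lipschitz with respect to $\mathrm{dist}$, then the prices of the constraints at step $t$ sum to $O(\lambda^{d+1}W/R_t^d)$.*

**Proof:** Write $R=R_t$, and group the cubes into large cubes of side $\Lambda R$. Fix a large cube $Y$, and let $cY$ denote its dilation by $c$ about its center. Let $m_Y=a(f_t^{-1}(5Y))$, and let $N_i\le\Lambda^d$ be the number of $i$-active cubes in $Y$.

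The nodes placed outside $3Y$ contribute at most $ne^{-\Lambda^2/2}\le1/2$ to the sum that defines activity. Also, $\sum_Q\sup_Q\nu_x^t=O(R^{-d})$ for each $x$. Therefore
$$N_iR^d=O(|S_i^t\cap f_t^{-1}(3Y)|)=O(2^{-i}m_Y).$$
The second bound follows from (7), because every node within distance $R$ of $f_t^{-1}(3Y)$ is placed in $5Y$.

Consider $\sum_i2^iN_iR^d$. The terms with $2^i(\Lambda R)^d\le m_Y$ sum to at most $2m_Y$. Every other nonzero term has $m_Y/(\Lambda R)^d<2^i=O(m_Y/R^d)$. There are $O(\log\Lambda)=O(\lambda)$ such terms, and each is $O(m_Y)$.

Finally, $\sum_Ym_Y=O(W)$, and each active pair $(i,Q)$ contributes $O(\lambda^d)$ constraints. ∎

Next we show that high densities are rare. Let $s=8\lambda$, so that $2^{-s}\le L^{-8}$.

**Lemma 5.3** *For every $z$, $t$, and $i\in\mathcal I$,*
$$\mathbb E\big[\rho_i^t(z)\,\mathbf 1\{\rho_i^t(z)\ge A\}\big]\le(A+1)\big(2^{-s}\rho_i^0(z)+\rho_{i+s}^0(z)\big)+e^{-n}.$$

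**Proof:** We omit $z$ from the notation, and write $\mathbb E_t$ for expectation given the history up to time $t$. Let
$$D_j^t=\sum_{x\in S_j^t}(\nu_x^{t+1}-\nu_x^t).$$
Then $\mathbb E_tD_j^t=0$, $\ |D_j^t|\le n$, and $\rho_j^{t+1}\le\rho_j^t+D_j^t$.

The Gaussian density has bounded derivatives, and $R_t\ge1$. Hence $|\nu_x^{t+1}-\nu_x^t|=O(\sqrt\eta(1+|g_x|))$ and
$$\nu_x^{t+1}-\nu_x^t=-\sqrt\eta\,R_t\langle\nabla\nu_x^t,g_x\rangle+O(\eta(1+|g_x|^2)).\tag{10}$$
Call the event $|D_j^t|>1$ a *jump*. It requires $|g_x|=\Omega(n)$ for some $x$, so its conditional probability is $e^{-\Omega(n^2)}$.

*Densities below 1.* We claim that, for every $j$ and every stopping time $\tau$,
$$\mathbb E_\tau\sum_{t\ge\tau}\mathbf 1\{\rho_j^t<1\}(D_j^t)^2\le5.\tag{11}$$
The function $\psi(y)=\max(2-y,0)^2$ is convex and nonincreasing, and it takes values in $[0,4]$ for $y\geq 0$. Therefore
$$\psi(\rho_j^{t+1})\ge\psi(\rho_j^t+D_j^t)\ge\psi(\rho_j^t)+\psi'(\rho_j^t)D_j^t+\mathbf 1\{\rho_j^t<1\}\min((D_j^t)^2,1).$$
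Summing and taking expectations bounds the truncated sum by 4. Jumps add at most $Tn^2e^{-\Omega(n^2)}\le1$. This proves (11).

*Constrained classes.* Let $\zeta$ be the first time at which $\rho_i^t\ge A$ or $\rho_{i+s}^t\ge1$, or let $\zeta=T$ if there is none. Fix $t<\zeta$ and write $R=R_t$. Let $j\in[i,i+s]$ be the least index with $\rho_j^t<1$. Then
$$D_i^t=D_j^t+F^t,\qquad F^t=\sum_{x\in S_i^t\setminus S_j^t}(\nu_x^{t+1}-\nu_x^t).$$
The cube $Q$ containing $z$ is active for every nonempty class among $i,\dots,j-1$. We claim that
$$\mathbb E_t(F^t)^2=O(\eta4^{-J}A+n^2\eta^2).\tag{12}$$

The error terms in (10) account for $O(n^2\eta^2)$. For the linear terms, fix a direction $u\in\{1,\dots,d\}$. Let $c_x=\partial_u\nu_x^t(z)$ for $x\in S_i^t\setminus S_j^t$, and let $c_x=0$ otherwise. It suffices to show that $\mathbb E_t\langle c,h\rangle^2=O(4^{-J}A/R^2)$.

Since $|\nabla\gamma|^2=O(\gamma)$, we have $|c|^2=O(R^{-d-2}\rho_i^t)=O(R^{-d-2}A)$. Lemma 5.1(2) then gives the required bound for $\langle c,h''\rangle$.

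For $h'$ and $x\in S_i^t\setminus S_j^t$, let $\tilde c_x$ be the degree $J$ Taylor polynomial of $\partial_u\nu_x^t$ about $z_Q$, evaluated at $z$. Let $\tilde c_x=0$ for all other $x$. The vector $\tilde c$ is a linear combination of the constraint vectors (9), so $\langle c,h'\rangle=\langle c-\tilde c,h'\rangle$.

To bound $c-\tilde c$, put $y=(z-f_t(x))/R$ and $y_0=(z_Q-f_t(x))/R$, so that $|y-y_0|\le\sqrt d$. The function $\theta\mapsto\partial_u\gamma(y_0+\theta(y-y_0))$ is entire. On the complex circle $|\theta|=2$, its modulus is
$$O\big((1+|y|)e^{-|y|^2/2+3\sqrt d|y|}\big)=O(\gamma(y)^{1/2}).$$
By Cauchy's estimates, its degree $J$ Taylor remainder at $\theta=1$ is $O(2^{-J}\gamma(y)^{1/2})$. Hence $|c-\tilde c|^2=O(4^{-J}R^{-d-2}A)$. Lemma 5.1(2) now gives the required bound for $\langle c,h'\rangle$, and (12) follows.

*Combining the bounds.* Since $4^J\ge AL$, the sum of (12) over all $T$ steps is $O(1)$. For $t<\zeta$ we have
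$$(D_i^t)^2\le2(F^t)^2+2\sum_{j=i}^{i+s}\mathbf 1\{\rho_j^t<1\}(D_j^t)^2 .$$
By (11), $\mathbb E_\tau\sum_{\tau\le t<\zeta}(D_i^t)^2=O(s)$ for every stopping time $\tau$. By Kolmogorov's maximal inequality, there is a number $\Gamma=O(\sqrt s)$ with the following property. Given the history up to $\tau\le\zeta$, the probability that $\rho_i$ exceeds $\rho_i^\tau+\Gamma$ at some time in $[\tau,\zeta]$ is at most $1/2$.

Let $\tau_0$ be the first time at which $\rho_i\ge1$. Let $\tau_{k+1}$ be the first time after $\tau_k$ at which $\rho_i>\rho_i^{\tau_k}+\Gamma$. The maximal inequality for nonnegative supermartingales gives $\Pr[\tau_0\le T]\le\rho_i^0$. Hence $\Pr[\tau_s\le\zeta]\le2^{-s}\rho_i^0$. The same inequality shows that $\rho_{i+s}$ reaches 1 with probability at most $\rho_{i+s}^0$.

Suppose that neither of the last two events occurs, and that there is no jump. Then, up to time $\zeta$,
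$$\rho_i\le2+s(\Gamma+1)=O(\lambda^{3/2})<A .$$
It follows that $\zeta=T$ and that $\rho_i$ never reaches $A$. So if $\tau^*$ is the first time at which $\rho_i\ge A$, then
$$\Pr[\tau^*\le T]\le2^{-s}\rho_i^0+\rho_{i+s}^0+e^{-\Omega(n^2)} .$$
By optional stopping, the expectation in the lemma is at most $\mathbb E[\rho_i^{\tau^*}\mathbf 1\{\tau^*\le t\}]$. Unless there is a jump, $\rho_i^{\tau^*}\le A+1$. The lemma follows. ∎

For each integer $k\in[J,L]$, consider the time $t$ with $R_t=2^k$. Let $C_0=(2\pi e)^{d/2}$. Call a cube of the tiling *$i$-crowded* if it contains $f_t(x)$ for more than $C_0A2^{kd}$ nodes $x\in S_i^t$. Let $Z_k$ be the set of nodes $x$ whose cube is $i$-crowded, where $i$ is the class of $x$.

**Lemma 5.4** *With probability at least $1/2$, all of the following hold.*

1. *The map $f$ is $\Lambda$-Lipschitz.*
2. $\sum_{xy\in E}w(xy)|f(x)-f(y)|=O(\sqrt L\,\lambda^2W)$.
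3. $\sum_ka(Z_k)=O(W/L^5)$.
4. *Every cube of side $2^J$ contains $f(x)$ for $O(A2^{Jd})$ nodes $x\notin Z_J$. For $J\le k\le L$, every cube of side $\Lambda2^k$ contains $f(x)$ for $O(A(\Lambda2^k)^d)$ nodes $x\notin Z_k$.*

**Proof:** Each coordinate of $f_t(x)-f_t(y)$ is a martingale with conditionally Gaussian increments. By Lemma 5.1(3), their variances sum to $O(L4^J)\,\mathrm{dist}(x,y)^2=O(L^2\lambda^2)\,\mathrm{dist}(x,y)^2$. Also, $f(x)-f_t(x)$ is Gaussian with variance at most $R_t^2$ in each coordinate.

Gaussian tail bounds now show that the following event $\mathcal E$ has probability $1-o(1)$: every $f_t$ is $\Lambda$-Lipschitz, and $|f(x)-f_t(x)|\le\Lambda R_t$ for all $x$ and $t$. On $\mathcal E$, (1) holds.

Stop the walk when it first fails to be $\Lambda$-Lipschitz. Until then, Lemma 5.2 allows us to take $K=O(\lambda^{3/2})$ in Lemma 5.1(4). Martingale increments are orthogonal, so the stopped walk $\bar f$ satisfies
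$$\mathbb E\sum_{xy\in E}\frac{w(xy)}{\ell(xy)}|\bar f(x)-\bar f(y)|^2=O(\eta T\lambda^4W)=O(L\lambda^4W).$$
On $\mathcal E$ we have $\bar f=f$. By the Markov and Cauchy–Schwarz inequalities, (2) fails on $\mathcal E$ with probability at most $1/5$.

Fix $k$ and the corresponding time $t$. A node placed in a cube $Q$ of the tiling has $\nu_x^t\ge2^{-kd}/C_0$ throughout $Q$. So if $Q$ is $i$-crowded, then $\rho_i^t\ge A$ on $Q$, and $Q$ holds at most $C_0\int_Q\rho_i^t$ nodes of $S_i^t$. A node of class $i$ has charge at most $2^{i+1}$. On $\mathcal E$, all occupied cubes lie in $[-n^2,n^2]^d$, and therefore
$$a(Z_k)\le C_0\sum_{i\in\mathcal I}2^{i+1}\int_{[-n^2,n^2]^d}\rho_i^t(z)\,\mathbf 1\{\rho_i^t(z)\ge A\}\,dz .$$
By (7), $\int\rho_j^0=|S_j^0|=O(2^{-j}W)$ for every $j$. Lemma 5.3 then bounds the expectation of the right side by $O(LA2^{-s}W)=O(W/L^6)$. Summing over $k$, we see that (3) fails on $\mathcal E$ with probability at most $1/5$.

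Finally, consider the nodes outside $Z_k$ that lie in one cube of the tiling at time $t$. Let $i$ be the lowest class among them. They all belong to $S_i^t$, and the cube is not $i$-crowded, so there are at most $C_0A2^{kd}$ of them. For $k=J$ we have $t=T$, which gives the first part of (4). The second part follows on $\mathcal E$ from $|f(x)-f_t(x)|\le\Lambda2^k$. ∎

### 5.5 Placing the nodes

Assume the conclusions of Lemma 5.4. Most nodes will be placed close to their final positions. The others will be placed in batches, at a polylogarithmic loss that is absorbed by their small charge.

For $J\le k\le L$, call a cluster of $\mathcal P_k$ *spoiled* if at least half of its nodes are in $Z_k$. A spoiled cluster of $\mathcal P_k$ that lies in no spoiled cluster of a higher level is a *batch of level $k$*. Each node of $Z_J$ outside these batches forms a batch of level $J$ by itself. The batches are disjoint. The remaining nodes are *ordinary*.

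By the last term of (6), every batch $C$ of level $k$ has $b(C)\le2L^2a(C\cap Z_k)$. Hence
$$\sum_{\text{batches }C}b(C)=O(W/L^3).\tag{13}$$

We give each node a *home*, which is a half-open dyadic cube. The home of an ordinary node $x$ is the cube of side $2^J$ containing $f(x)$. The common home of a batch of level $k$ is the cube of side $\Lambda2^k$ containing the image under $f$ of one chosen member.

**Lemma 5.5** *Every dyadic cube $Q$ contains the homes of $O(A\,\mathrm{vol}(Q))$ nodes.*

**Proof:** If the side of $Q$ is less than $\Lambda2^J$, then only ordinary nodes count, and Lemma 5.4(4) applies. If the side is at least $\Lambda2^L$, then $\mathrm{vol}(Q)\ge n$.

Otherwise the side is $\Lambda2^k$ with $J\le k<L$. Suppose the home of $x$ lies in $Q$. Then $C_{k+1}(x)$ is not spoiled, and it contains a node that $f$ maps into $Q$. Since $f$ is $\Lambda$-Lipschitz, the whole cluster is mapped into $5Q$. More than half of each such cluster lies outside $Z_{k+1}$. Apply Lemma 5.4(4) at level $k+1$. ∎

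Choose a power of two $\mu=O(A^{1/d})=O(\lambda)$, with $\mu\ge1$, so that every dyadic cube contains at least twice as many points of the grid $\mu^{-1}\mathbb Z^d$ as there are nodes with homes inside it. Process the homes in order of increasing size. Throughout the processing of a home, at least half of its grid points remain free.

Place an ordinary node at any free point of its home. To place a batch, list the free points of its home cyclically, so that the points of each dyadic subcube are consecutive. List the nodes of the batch so that the nodes of each cluster are consecutive. Assign the nodes to consecutive free points, starting from a uniformly random one. Multiplying all positions by $\mu$ gives a mesh embedding $\sigma$.

**Theorem 5.6** *Fix $d\ge2$ and an excluded minor. Given a graph that excludes this minor, with nonnegative edge weights, a randomized polynomial time algorithm finds, with high probability, an embedding in $\mathbb Z^d$ whose cost is $O(\sqrt{\log n}\,(\log\log n)^3)$ times the estimate.*

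**Proof:** Assume that the conclusions of Lemma 5.4 hold. First consider an edge $e$ inside a batch, with endpoints $q$ apart in the list. Let $k$ be the largest index for which $\mathcal P_k$ separates them. Both endpoints lie in one cluster of $\mathcal P_{k+1}$, so (4) gives $q^{1/d}\le2^{k+1}\le2\ell^*(e)$.

Suppose the home has $m^d$ grid points, and let $u\le m$ be a power of two. The cyclic list has at least $m^d/2$ entries. It passes at most $(m/u)^d$ times from one dyadic subcube with $u^d$ grid points to another. So the endpoints land in different such subcubes with probability at most $2q/u^d$. Since $d\ge2$, the expected length of $e$ under $\sigma$ is
$$O\Big(\sum_uu\min(1,2q/u^d)\Big)=O(q^{1/d})=O(\ell^*(e)).$$
By (13), these edges have expected total cost $O(W)$.

For every other edge $xy$, we compare $\sigma$ with $\mu f$. An ordinary node $x$ has $|\sigma(x)-\mu f(x)|=O(\mu2^J)$. A node in a batch of level $k$ has $|\sigma(x)-\mu f(x)|=O(\mu\Lambda2^k)$, because $f$ is $\Lambda$-Lipschitz. An edge $e$ leaving such a batch satisfies $2^k\le2^{J+1}\ell^*(e)$, whether the batch is a cluster of $\mathcal P_k$ or a single node of level $J$. Since $\sum_ew(e)\le W$, the total cost of these edges is
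$$O(\mu)\Big(\sum_{xy\in E}w(xy)|f(x)-f(y)|+2^JW+\Lambda2^J\sum_{\text{batches }C}b(C)\Big).$$
By Lemma 5.4(2), by (13), and since $\Lambda2^J=O(L^3)$, this is $O(\sqrt L\,\lambda^3W)$.

Thus one run achieves the stated cost with probability at least $1/4$. We make $O(\log n)$ runs, discard those in which the placement cannot be carried out, and return the cheapest embedding. ∎

## 6 Conclusion

For every fixed $d\ge2$, the worst ratio between the cost of an optimal embedding in $\mathbb Z^d$ and the spreading metric estimate, over weighted planar graphs, lies between $\Omega(\sqrt{\log n})$ and $O(\sqrt{\log n}\,(\log\log n)^3)$. The $O(\log\log n)$ bound of Rao and Richa is therefore special to one dimension. Excluding a minor still helps in higher dimensions, but it only halves the exponent of the logarithm.

We do not know whether the factor $(\log\log n)^3$ can be removed. It would also be interesting to know whether the semidefinite relaxation has ratio $(\log n)^{1/2+o(1)}$ on general graphs. Our walk does not show this, since it needs padded partitions with a constant parameter at every scale.

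## References

[1] N. Bansal. Constructive algorithms for discrepancy minimization. In *Proceedings of FOCS*, 2010.

[2] M. Charikar, M. T. Hajiaghayi, H. Karloff, and S. Rao. $\ell_2^2$ spreading metrics for vertex ordering problems. *Algorithmica*, 56, 2010. (Background on the semidefinite relaxation.)

[3] M. Charikar, K. Makarychev, and Y. Makarychev. A divide and conquer algorithm for $d$-dimensional arrangement. In *Proceedings of SODA*, 2007.

[4] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

[5] G. Even, J. Naor, S. Rao, and B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. *Journal of the ACM*, 47, 2000.

[6] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69, 2004.

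[7] U. Feige. Approximating the bandwidth via volume respecting embeddings. *Journal of Computer and System Sciences*, 60, 2000.

[8] A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*, 24, 2004.

[9] A. Gupta and A. Sidiropoulos. Minimum $d$-dimensional arrangement with fixed points. arXiv:1307.6627, 2013.

[10] M. Hansen. Approximation algorithms for geometric embeddings in the plane with applications to parallel processing problems. In *Proceedings of FOCS*, 1989.

[11] A. Janfaza and M. Qaempanah. Approximating static and offline dynamic minimum linear arrangement. arXiv:2612.36378, 2026.

[12] P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *Proceedings of STOC*, 1993.

[13] T. Laakso. Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbb R^n$. *Bulletin of the London Mathematical Society*, 34, 2002.

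[14] J. R. Lee, A. Naor, and Y. Peres. Trees and Markov convexity. *Geometric and Functional Analysis*, 18, 2009.

[15] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. In *Proceedings of FOCS*, 2012.

[16] I. Newman and Y. Rabinovich. A lower bound on the distortion of embedding planar metrics into Euclidean space. *Discrete and Computational Geometry*, 29, 2003.

[17] S. Rao. Small distortion and volume preserving embeddings for planar and Euclidean metrics. In *Proceedings of SoCG*, 1999.

[18] S. Rao and A. W. Richa. New approximation techniques for some ordering problems. Technical Report CMU-CS-97-177, 1997. Also in *Proceedings of SODA*, 1998.

[19] D. Rotter and J. Vygen. $d$-dimensional arrangement revisited. *Information Processing Letters*, 113, 2013.
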